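\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Asl}{\cA_{\mathsf{sl}}}
\newcommand{\Aloc}{\cA_{\mathsf{local}}}
\newcommand{\Asw}{\cA_{\mathsf{swap}}}
\newcommand{\Aldp}{\cA_{\mathsf{ldp}}}

\begin{document}

\title{\Large Amplification by Shuffling:\\ A Short Proof via One Martingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locally private reports reveal much less about an individual when it is not known who sent which report. Erlingsson, Feldman, Mironov, Raghunathan, Talwar, and Thakurta made this precise. They showed that $n$ adaptively chosen $\eps_0$-private randomizers, run on randomly permuted data, are $(O(\eps_0\sqrt{\log(1/\delta)/n}),\delta)$-differentially private when $\eps_0$ and $\delta$ are small, and they gave an explicit bound for all parameters.

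We give a short proof of their theorem, including adaptivity and the whole parameter range, with smaller constants. We write down the density of the output relative to a suitable reference run. Changing one user's record changes this density by a martingale with small increments, and the Azuma--Hoeffding bound finishes the proof. The argument needs no composition theorem, no amplification by subsampling, and no decomposition of the randomizers into blankets or clones. If one does add the clone decomposition, the same method gives the optimal dependence on large $\eps_0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Systems that collect statistics from user devices often protect each user twice. The device randomizes its report, and an intermediary then mixes that report with those of many other users~\cite{prochlo}. The first protection is measured by local differential privacy. The value of the second was established by the amplification theorem of Erlingsson et al.~\cite[Theorem~7]{EFMRTT}: with $n$ users, shuffling divides a small privacy parameter by roughly $\sqrt n$.

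That theorem lets each randomizer depend on all earlier reports, which is what makes it applicable to iterative algorithms. This freedom also complicates the analysis, because the reports depend on one another through both the permutation and the choice of randomizers. Existing proofs deal with the dependence by building other mechanisms that simulate the given one, and then analyzing those. In this paper we show that a direct calculation of the output density is enough.

\subsection{Background and related work}

\paragraph{Swapping and composition.}
The proof in~\cite{EFMRTT} reduces a full shuffle to a single random swap. It rewrites the swapped protocol as a sequence of $n$ mechanisms, each of which samples the swap position from its posterior distribution. It then bounds these posteriors, applies amplification by subsampling at every step, and combines the steps by advanced composition~\cite{DRV}. For large $\eps_0$ the leading term scales as $e^{3\eps_0}/\sqrt n$. Balle et al.~\cite{checkins} improved this to $e^{2.5\eps_0}/\sqrt n$.

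\paragraph{The privacy blanket.}
Cheu et al.~\cite{CSUZZ} analyzed shuffled binary randomized response independently of~\cite{EFMRTT}. Balle, Bell, Gasc\'on, and Nissim~\cite{blanket} treated an arbitrary fixed randomizer by splitting off an input-independent component, called the blanket. They bound $\delta$ through the expected positive part of a sum of independent likelihood-ratio terms, and then use a concentration inequality. Their theorem does not cover adaptive randomizers. See~\cite{SCW,TL} for recent developments of this approach.

\paragraph{Hiding among the clones.}
The simplest earlier proof we know for adaptive randomizers is that of Feldman, McMillan, and Talwar~\cite{clones}, later refined in~\cite{stronger}. It also attains the optimal scaling $e^{\eps_0/2}/\sqrt n$. The proof writes the report of every other user as a mixture of ``clones'' of the target user's two possible reports and a leftover distribution. It constructs a post-processing algorithm that simulates the adaptive protocol from the clone counts, and estimates the divergence between the two laws of these counts. To get the right dependence on small $\eps_0$, it also uses a reduction to binary randomized response~\cite{KOV} and advanced joint convexity~\cite{BBG}.

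\subsection{Our contributions}

\paragraph{A direct proof of amplification by shuffling.}
We prove every assertion of~\cite[Theorem~7]{EFMRTT} from one identity, equation~\eqref{eq:density} below, and the Azuma--Hoeffding bound, whose three-line proof we include. None of the steps of the clones proof is needed. From the original proof we keep only the observation that a shuffle can be made to end with one random swap, and we prove that as well.

The identity has close relatives. Hiding a record at a random position turns a likelihood ratio into an average of one-step ratios. This fact underlies the blanket bound~\cite[Lemma~5.3]{blanket}, and the same mixtures are studied in work on random allocation~\cite{FS}. Azuma's inequality is also the tool behind advanced composition~\cite{DRV}, where it is applied to the logarithm of a likelihood ratio. What appears to be new is that the swap can be analyzed by applying it to the likelihood ratios themselves. The record displaced by the swap contributes only a weight that is known after the first report, so the average is still a martingale.

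\paragraph{The optimal dependence on $\eps_0$.}
The simplification is not confined to the weaker bound. As a supplement, we combine the same calculation with the mixture decomposition of~\cite{clones} and recover the closed-form bound of that paper without its remaining steps. The proof of the main theorem does not use this supplement.

\subsection{Organization of the paper}

Definitions and the martingale bound are in Section~\ref{sec:prelim}. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:optimal} gives the supplement. Section~\ref{sec:discussion} describes the limits of the argument.

\section{Technical Preliminaries and Background}\label{sec:prelim}

\noindent\textbf{Notation:}
We write $[n]=\{1,\dots,n\}$ and $z_{1:i}=(z_1,\dots,z_i)$, and logarithms are natural. We speak of the probability of an individual output, as for countable output spaces. For general spaces, read this as a density with respect to the sum of the finitely many distributions under consideration at that step. The proofs are unchanged.\footnote{The densities can be chosen jointly measurable in the output and the history when the $\sigma$-algebras are countably generated. This loses no generality: working backwards from the last step, a fixed event and finitely many kernels involve only countably many measurable sets.}

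\medskip
\noindent\textbf{Differential privacy:}
Two datasets in $\cD^n$ are \emph{adjacent} if they differ in at most one entry.

\begin{defn}[$(\eps,\delta)$-DP~\cite{DMNS,ODO}]
A randomized algorithm $\cA$ on $\cD^n$ is $(\eps,\delta)$-DP if
\[
\Pr[\cA(D')\in S]-e^{\eps}\Pr[\cA(D)\in S]\le\delta
\]
for all adjacent $D,D'$ and all events $S$. An \emph{$\eps_0$-DP local randomizer} is an $(\eps_0,0)$-DP algorithm on a single record.
\end{defn}

Thus the probabilities that a local randomizer gives to one output under any two inputs are within a factor $e^{\eps_0}$ of each other. In particular, its support does not depend on the input.

\medskip
\noindent\textbf{Martingales:}
The following classical estimate is our only tool.

\begin{lem}[Azuma--Hoeffding~\cite{Azuma,Hoeffding}]\label{lem:azuma}
Let $Z_{1:n}$ be a random sequence and let $M=X_1+\dots+X_n$. Suppose that $X_i$ is a function of $Z_{1:i}$, that $\Ex[X_i\mid Z_{1:i-1}]=0$, and that $|X_i|\le c_i$ for a constant $c_i$. Then $\Ex\,e^{\lambda M}\le\exp\bigl(\frac{\lambda^2}{2}\sum_i c_i^2\bigr)$ for every real $\lambda$.
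\end{lem}

\begin{proof}
Terms with $c_i=0$ vanish. For the others, convexity gives $e^{\lambda X_i}\le\cosh(\lambda c_i)+(X_i/c_i)\sinh(\lambda c_i)$. Hence $\Ex[e^{\lambda X_i}\mid Z_{1:i-1}]\le\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$. Apply this for $i=n,\dots,1$.
\end{proof}

\section{Privacy Amplification via Shuffling}\label{sec:main}

We use the model and the algorithm names of~\cite{EFMRTT}. Fix a domain $\cD$ and algorithms
\[
\Aldp^{(i)}\colon\cS^{(1)}\times\dots\times\cS^{(i-1)}\times\cD\to\cS^{(i)},\qquad i\in[n].
\]
On input $y_{1:n}$, the algorithm $\Aloc$ draws $z_i\gets\Aldp^{(i)}(z_{1:i-1};y_i)$ for $i=1,\dots,n$, with fresh randomness at each step, and returns $z_{1:n}$. That is,
\begin{equation}\label{eq:product}
\Pr[\Aloc(y_{1:n})=z_{1:n}]=\prod_{i=1}^n a_i(y_i),
\qquad\text{where}\quad
a_i(x)=\Pr\bigl[\Aldp^{(i)}(z_{1:i-1};x)=z_i\bigr].
\end{equation}
Here $a_i(x)$ is a function of $z_{1:i}$, which we omit from the notation. The shuffled algorithm $\Asl$ puts its input in a uniformly random order and then runs $\Aloc$.

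\begin{thm}[Amplification by shuffling]\label{thm:main}
Let $n>1$, $\eps_0>0$ and $0<\delta\le1$. Suppose that $\Aldp^{(i)}(z_{1:i-1};\cdot)$ is an $\eps_0$-DP local randomizer for every $i$ and every $z_{1:i-1}$. Then $\Asl$ is $(\eps,\delta)$-DP for
\begin{equation}\label{eq:eps}
\eps=\max\Bigl\{\rho\sqrt{2\log(1/\delta)},\ \rho^2\Bigr\},
\qquad\text{where}\quad
\rho=\frac{e^{2\eps_0}(e^{\eps_0}-1)}{\sqrt n}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\eps\le\eps_1\sqrt{2n\log(1/\delta)}+n\eps_1(e^{\eps_1}-1)$, where $\eps_1=2e^{2\eps_0}(e^{\eps_0}-1)/n$;
\item[(b)] $\eps\le e^{2\eps_0}(e^{\eps_0}-1)\sqrt{8\log(1/\delta)/n}+6e^{4\eps_0}(e^{\eps_0}-1)^2/n$;
\item[(c)] $\eps\le12\,\eps_0\sqrt{\log(1/\delta)/n}$ if $\eps_0<1/2$ and $\delta<1/100$.
\end{enumerate}
\end{thm}

Items (a)--(c) are the three bounds of~\cite[Theorem~7]{EFMRTT}. There, (b) is stated for $\eps_0\le\log(n/4)/3$ and (c) for $n\ge1000$. We need neither restriction.

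The density of $\Asl$ is an average of $n!$ products of the form~\eqref{eq:product}, which is hard to use directly. Following~\cite{EFMRTT}, we first study the algorithm $\Asw$. It draws $I\in[n]$ uniformly, exchanges entries $1$ and $I$ of its input, and runs $\Aloc$. Its density is an average of only $n$ products, and these have nearly all their factors in common. We choose a reference distribution that cancels the common factors.

\begin{thm}[Amplification by swapping]\label{thm:swap}
Under the hypotheses of Theorem~\ref{thm:main}, let $\eps$ be given by~\eqref{eq:eps}. For $D=(x_1,x_2,\dots,x_n)$, $D'=(x_1',x_2,\dots,x_n)$ and every event $S$,
\[
\Pr[\Asw(D')\in S]-e^{\eps}\Pr[\Asw(D)\in S]\le\delta .
\]
\end{thm}

\begin{proof}
All expectations refer to the \emph{reference run} $Z_{1:n}=\Aloc(x_J,x_2,\dots,x_n)$, where $J$ is uniform in $[n]$. For $x\in\{x_1',x_1,\dots,x_n\}$, the one-step likelihood ratios relative to this run are
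\[
L_1(x)=\frac{a_1(x)}{\frac1n\sum_{j=1}^n a_1(x_j)},
\qquad
L_i(x)=\frac{a_i(x)}{a_i(x_i)}\quad(i\ge2),
\]
evaluated at $Z_{1:n}$. Each denominator is the conditional probability of $Z_i$ given $Z_{1:i-1}$, and each numerator is a distribution with the same support. Therefore $\Ex[L_i(x)\mid Z_{1:i-1}]=1$. By local privacy, any two of the three numbers $1$, $L_i(x)$, $L_i(y)$ are within a factor $e^{\eps_0}$ of each other. The smallest of them is at most $1$, so
\begin{equation}\label{eq:bounds}
e^{-\eps_0}\le L_i(x)\le e^{\eps_0}
\qquad\text{and}\qquad
|L_i(x)-L_i(y)|\le e^{\eps_0}-1 .
\end{equation}

By~\eqref{eq:product}, the density of $\Aloc(y_{1:n})$ relative to the reference run is $\prod_iL_i(y_i)$. Since $L_i(x_i)=1$ for $i\ge2$, averaging over the $n$ swaps shows that $\Asw(x,x_2,\dots,x_n)$ has density
\begin{equation}\label{eq:density}
f(x)=\frac1n\sum_{i=1}^n w_i\,L_i(x),
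\qquad\text{where $w_1=1$ and $w_i=L_1(x_i)$ for $i\ge2$.}
\end{equation}
This formula and~\eqref{eq:bounds} have two consequences. First,
\[
f(x_1)\ge e^{-\eps_0}\cdot\frac1n\sum_{i=1}^nL_1(x_i)=e^{-\eps_0}.
\]
Second, $w_i$ is determined by $Z_{1:i-1}$, so the $i$th term of
\[
M=e^{\eps_0}\bigl(f(x_1')-f(x_1)\bigr)=\sum_{i=1}^n\frac{e^{\eps_0}w_i}{n}\bigl(L_i(x_1')-L_i(x_1)\bigr)
\]
has mean zero given $Z_{1:i-1}$. This term is a function of $Z_{1:i}$, and its absolute value is at most $e^{2\eps_0}(e^{\eps_0}-1)/n=\rho/\sqrt n$.

Let $\lambda=\eps/\rho^2$, which is at least $1$ by~\eqref{eq:eps}. Using $e^\eps-1\ge\eps$ and then $\max\{u,0\}\le e^{\lambda u}$, we get
\[
f(x_1')-e^{\eps}f(x_1)=e^{-\eps_0}M-(e^\eps-1)f(x_1)\le e^{-\eps_0}(M-\eps)\le e^{\lambda(M-\eps)} .
\]
Hence, by Lemma~\ref{lem:azuma} and~\eqref{eq:eps}, the quantity to be bounded is
\[
\Ex\Bigl[\mathbf 1_{\{Z_{1:n}\in S\}}\bigl(f(x_1')-e^{\eps}f(x_1)\bigr)\Bigr]
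\le\Ex\,e^{\lambda(M-\eps)}
\le e^{\lambda^2\rho^2/2-\lambda\eps}
=e^{-\eps^2/(2\rho^2)}\le\delta .\qedhere
\]
\end{proof}

It remains to pass from one swap to a full shuffle, as in~\cite{EFMRTT}, and to compare constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The law of $\Asl$ does not depend on the order of its input, so we may assume that $D$ and $D'$ differ in the first entry. Permute entries $2,\dots,n$ uniformly, and then exchange entry $1$ with a uniformly chosen entry $I$. Each of the $n!$ orders arises in exactly one way: $I$ must be the final position of the first entry, and undoing the exchange determines the rest. Thus $\Asl$ is a random permutation of entries $2,\dots,n$ followed by $\Asw$. Apply Theorem~\ref{thm:swap} for each such permutation and average. This proves that $\Asl$ is $(\eps,\delta)$-DP.

Since $\sqrt n\,\eps_1=2\rho$ and $e^{\eps_1}-1\ge\eps_1$, the right-hand sides of (a) and (b) are both at least $2\rho\sqrt{2\log(1/\delta)}+4\rho^2\ge\eps$. In case (c), the inequality $e^{\eps_0}-1\le\eps_0e^{\eps_0}$ gives
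\[
\rho\le e^{3/2}\eps_0/\sqrt n\le5\eps_0/\sqrt n<3<\sqrt{2\log(1/\delta)}.
\]
So the first term in~\eqref{eq:eps} is the larger one, and $\eps\le5\sqrt2\,\eps_0\sqrt{\log(1/\delta)/n}$, which implies (c).
\end{proof}

\begin{remark}
If all users apply the same non-adaptive randomizer, then permuting the reports has the same effect as permuting the records. As noted in~\cite{EFMRTT}, the theorem therefore also covers a shuffler that sees only randomized reports.
\end{remark}

\subsection{Optimal dependence on the local privacy parameter}\label{sec:optimal}

A different reference run gives a better bound for large $\eps_0$. To construct it we borrow the mixture decomposition of Feldman, McMillan, and Talwar~\cite{clones}. For a fixed randomizer, the plan of conditioning on a decomposition and then bounding an average of likelihood ratios appears in~\cite{blanket,GDDSK}. Lemma~\ref{lem:azuma} carries it over to adaptive randomizers.

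\begin{thm}[Amplification at the optimal rate]\label{thm:optimal}
Under the hypotheses of Theorem~\ref{thm:main}, $\Asl$ is $(\eps,\delta)$-DP for every $\eps$ with
\[
\tanh(\eps/2)\ge\tanh(\eps_0/2)\sqrt{\frac{3e^{\eps_0}\log(2/\delta)}{n}} .
\]
\end{thm}

\begin{proof}
Let $D,D'$ be as in Theorem~\ref{thm:swap}, and put $\gamma=e^{-\eps_0}$, $\tau=\tanh(\eps_0/2)$ and $t=\tanh(\eps/2)$. Extend the randomizers to new inputs $*,\hat x_2,\dots,\hat x_n$ by the equations
\[
a_i(*)=\tfrac12\bigl(a_i(x_1)+a_i(x_1')\bigr),
\qquad
a_i(x_j)=\gamma\,a_i(*)+(1-\gamma)\,a_i(\hat x_j).
\]
Local privacy gives $a_i(x_j)\ge\gamma a_i(*)$, so these equations define probability distributions. Before shuffling, replace each $x_j$ with $j\ge2$ independently by $*$ with probability $\gamma$, and by $\hat x_j$ otherwise. Expanding the product~\eqref{eq:product} shows that this does not change the law of the output.

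After the shuffle, let $K$ be the set of positions that hold either $*$ or the first user's record. Condition on $K$ and on the entries outside $K$. These data have the same law under $D$ and $D'$, and $m=|K|$ is distributed as $1+\mathrm{Bin}(n-1,\gamma)$. Given these data, the position of the first user is uniform in $K$.

Take as reference the run of $\Aloc$ with $*$ at every position of $K$ and the given entries elsewhere. By~\eqref{eq:product}, the conditional output densities for $D'$ and $D$ relative to this run are $1+M$ and $1-M$, where
\[
M=\frac1m\sum_{i\in K}\frac{a_i(x_1')-a_i(x_1)}{2\,a_i(*)} .
\]
In the reference run each fraction has conditional mean zero, and by local privacy it lies in $[-\tau,\tau]$. The quantity $(1+M)-e^\eps(1-M)$ is at most $2$, and it is positive only if $M>t$. If $t\ge\tau$, this never happens and we are done. Otherwise let $u=t^2/(2\tau^2)<1/2$. Lemma~\ref{lem:azuma} with $\lambda=mt/\tau^2$ and Markov's inequality give $\Pr[M>t]\le e^{-mu}$. Averaging over the conditioning, we obtain
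\[
\Pr[\Asl(D')\in S]-e^\eps\Pr[\Asl(D)\in S]
\le2e^{-u}(1-\gamma+\gamma e^{-u})^{n-1}
\le2\bigl(1-\gamma(1-e^{-u})\bigr)^{n}.
\]
Since $1-e^{-u}\ge u/(1+u)\ge2u/3$, the right-hand side is at most $2\exp(-\gamma nt^2/(3\tau^2))\le\delta$.
\end{proof}

For comparison, \cite[Theorem~3.1]{clones} assumes that $r=\sqrt{e^{\eps_0}\log(2/\delta)/n}$ is at most $1/4$, and gives
\[
e^\eps-1\le8\tau\Bigl(\sqrt{e^{\eps_0}\log(4/\delta)/n}+e^{\eps_0}/n\Bigr).
\]
In that range, Theorem~\ref{thm:optimal} allows $t=\sqrt3\,\tau r<1/2$. Then $e^\eps-1=2t/(1-t)\le7\tau r$, which implies their bound.

\section{Discussion and Future Work}\label{sec:discussion}

The proof gives a plain reason for the factor $\sqrt n$. A user whose position is hidden affects the output density through an average of $n$ bounded martingale differences, and such an average has size about $1/\sqrt n$. Adaptivity requires no extra argument, because a one-step likelihood ratio has conditional mean one however the randomizer was chosen. The order of the steps matters in one place: the displaced record is read first, so the weights in~\eqref{eq:density} are known before the terms that they multiply.

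Our aim has been a short proof of closed-form bounds for pure local privacy. For numerical accounting, the reductions of~\cite{clones,SCW} retain more information, and we have not treated randomizers that are only approximately private. It would be interesting to know whether some choice of reference run gives Theorem~\ref{thm:optimal} without any decomposition of the randomizers.

\end{document}
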